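# The Exact Rate of the Curse of Dimensionality in a Linear Tracking Model

Claude

*Autonomous unpublished manuscript*

Abstract – *A particle filter needs more particles as the state dimension $d$ grows. We quantify this in the linear Gaussian tracking model of Bui Quang, Musso and Le Gland: deterministic polynomial motion, an isotropic prior used as proposal, and a batch of $n$ observations with period $\Delta$. These authors showed that an upper bound on the Monte Carlo error is at least exponential in $d$. For fixed $\Delta$ and fixed variances, we determine the logarithm of the number of particles that is necessary and sufficient for a small data-averaged error on bounded test functions, up to $O(d\log(n+d))$. The leading term solves an energy problem in the complex plane and is of order $d^2\log(en/d)$ for $d\le n$. It stops growing at a critical dimension between $n\Delta$ and $2n\Delta$, which we identify. It has a closed form in the limit $\Delta\to0$.*

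Keywords: Particle filtering, importance sampling, tracking, curse of dimensionality, logarithmic potential.

## 1 Introduction

A particle filter represents the posterior law of a hidden state by a weighted random sample [9]. It requires neither linearity nor Gaussian noise, and its Monte Carlo (MC) error decays like $N^{-1/2}$ in the number $N$ of particles. The constant in this rate can however be very large in high dimension [3], [17].

Bui Quang, Musso and Le Gland [5] examined this constant, denoted by $I(f,h)$, for a target whose state consists of its position and first $d-1$ derivatives. The position is measured $n\ge d$ times with period $\Delta$. Their main result is a lower bound on $\log I(f,h)$ of order $d\log(en/d)$. This leaves open the true size of $I(f,h)$. Since $I(f,h)$ bounds the error only from above, it also leaves open the number of particles really needed.

This paper answers both questions for the same model. With $T=n\Delta$, and for fixed period and variances, both quantities equal

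$$\exp\left[T^2\Phi_\Delta(d/T)+O(d\log(n+d))\right]$$

for typical data, where $\Phi_\Delta$ is the value of a convex variational problem. For $d\le n$, the exponent exceeds that of [5] by a factor of order $d$. We also find the exact point beyond which $\Phi_\Delta$ is constant, the value of this constant, and the limit of $\Phi_\Delta$ as $\Delta\to0$.

Section 2 fixes the notation. Section 3 reviews earlier work and reduces the problem to a determinant. Section 4 contains the new results, which evaluate this determinant. The longer calculations are in the appendices.

## 2 Particle approximation

Let $f(x)$ be a prior density on $\mathbb R^d$, $h(y|x)$ the likelihood of a data batch $y=y_{1:n}$, and $p$ the posterior density. As in [5], the batch is processed in one step, so that the filter reduces to importance sampling. One draws $\xi^1,\dots,\xi^N$ independently from $f$ and sets

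$$\hat p^N=\sum_{i=1}^N w_i\delta_{\xi^i},\qquad w_i=\frac{h(y|\xi^i)}{\sum_j h(y|\xi^j)}. \tag{1}$$

Writing $\langle\mu,\phi\rangle=\int\phi\,d\mu$, we define the MC error by

$$\mathrm{err}_N(y)=\sup_{|\phi|\le1}\mathbb E\left[(\langle\hat p^N,\phi\rangle-\langle p,\phi\rangle)^2\right]^{1/2}, \tag{2}$$

where the expectation is over the particles. Its largest possible value is $2$. Theorem 2.1 of [1] is the first inequality in

$$\mathrm{err}_N(y)^2\le\frac4N\,\frac{\int h^2f}{(\int hf)^2}\le\frac4N\,I(f,h),\qquad I(f,h)=\frac{\sup_xh(y|x)}{\int h(y|x)f(x)\,dx}. \tag{3}$$

## 3 Dimension and sample size

### 3.1 Earlier results

The collapse of the weights in high dimension is analyzed in [3], [4], [17]. Agapiou et al. [1] and Sanz-Alonso and Wang [15] relate the sample size to the $\chi^2$ divergence between posterior and prior, and study this divergence in linear Gaussian models. Chatterjee and Diaconis [6] show that the right value of $\log N$ is the Kullback–Leibler divergence, provided that the log density ratio is concentrated. González, Elvira and Míguez [8] average the error over the data and give conditions for polynomial growth in $d$.

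For a linear Gaussian model, these criteria depend on the spectrum of the measurement matrix, which remains to be computed. In the tracking model this is the main difficulty, because the matrix is a badly conditioned weighted Vandermonde matrix. Related Gramians are analyzed in [19] for fixed dimension and small time, and condition numbers of Vandermonde matrices are obtained from logarithmic potentials in [16]. We know of no earlier evaluation of the determinant (5) below for this model when $d$ and $T$ are large and comparable.

### 3.2 Reduction to a determinant

Consider the model

$$Y_{1:n}=HX_0+\varepsilon,\qquad X_0\sim\mathcal N(m,\sigma_Q^2I_d),\qquad\varepsilon\sim\mathcal N(0,\sigma_R^2I_n), \tag{4}$$

where $X_0$ and $\varepsilon$ are independent and $H$ has rank $r\ge1$. Let $\rho=\sigma_Q^2/\sigma_R^2$ and

$$J=\tfrac12\log\det(I_d+\rho H^TH). \tag{5}$$

The next lemma is a Gaussian instance of the principle of [1] and [6], and we claim no novelty for it.

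**Lemma 1.**

1. *We have $\log I(f,h)=J+Z/2$, where $Z\ge0$ for all data and $Z\sim\chi^2_r$ under (4).*
2. *If $\log N\ge J+9r$, then $\mathbb E[\mathrm{err}_N(Y_{1:n})]\le e^{-r}$.*
3. *If $\log N\le J-9r$, then $\mathrm{err}_N(y)\ge2-e^{-r}$ for all $y$. This remains true for any other choice of normalized weights in (1).*

*Proof.* After affine changes of $x$ and $y$ given by the singular value decomposition, the prior is standard normal. The observations become $y_i=\sqrt{\lambda_i}x_i+\varepsilon_i$ for $i\le r$ and $y_i=\varepsilon_i$ for $i>r$, with standard normal noise. Here the $\lambda_i$ are the positive eigenvalues of $\rho H^TH$. The coordinates $i>r$ cancel in $I(f,h)$, which gives item 1 with $Z=\sum_{i\le r}y_i^2/(1+\lambda_i)$.

Since $\mathbb Ee^{Z/4}=2^{r/2}$, inequality (3) gives $\mathbb E[\mathrm{err}_N]\le2(2^re^J/N)^{1/2}$. Item 2 follows.

Let $\hat m$ be the posterior mean and $A=\{x:\sum_{i\le r}(1+\lambda_i)(x_i-\hat m_i)^2\le12r\}$. This sum is $\chi^2_r$ under $p$, so $p(A^c)\le2^{r/2}e^{-3r}$. On $A$ we have $p/f\ge e^{J-6r}$, so $f(A)\le e^{6r-J}$. If no particle falls in $A$, the test function $2\cdot 1_A-1$ has error $2p(A)$, whatever the weights. Hence

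$$\mathrm{err}_N(y)\ge2\left(1-2^{r/2}e^{-3r}-Ne^{6r-J}\right)\ge2-e^{-r}.\qquad\square$$

In [5], $\sup_xh$ is identified with the normalizing constant of the noise density. For $n>d$ this adds the least squares residual to $Z$. The term $J$ is not affected.

## 4 Analysis of the tracking model

The target of [5] has initial state $X_0=(x_0,\dot x_0,\dots,x_0^{(d-1)})^T$ and position $\sum_{j<d}x_0^{(j)}t^j/j!$ at time $t$. It is observed at the times $t_k=k\Delta$. This is model (4) with

$$H_{kj}=\frac{t_k^{\,j}}{j!},\qquad1\le k\le n,\quad0\le j<d. \tag{6}$$

We allow $d>n$, so that $r=\min(n,d)$. Recall that $T=n\Delta$.

The logarithmic energy of a compactly supported signed measure $\lambda$ on $\mathbb C$ is

$$W(\lambda)=\iint\log\frac1{|z-z'|}\,d\lambda(z)\,d\lambda(z').$$

For $\kappa>0$, a pair $(\mu,\nu)$ of positive measures of finite energy is called *admissible* if:

- $\mu$ is carried by the disc $|z|\le\kappa$;
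- $\nu$ is carried by $[0,1]$ and has density at most $1/\Delta$;
- $\mu+\nu$ has mass $\kappa$.

We set

$$\mathcal E(\mu,\nu)=W(\mu+\nu)+2\int|z|\,d\mu,\qquad\mathcal E_0(\kappa)=\tfrac32\kappa^2-\kappa^2\log\kappa, \tag{7}$$

and

$$\Phi_\Delta(\kappa)=\tfrac12\Big(\mathcal E_0(\kappa)-\inf_{(\mu,\nu)\text{ admissible}}\mathcal E(\mu,\nu)\Big). \tag{8}$$

As the proof will show, $\mu$ represents the prior and $\nu$ the observations. The bound on the density of $\nu$ says that each observation is used at most once. Such constraints come from the theory of discrete orthogonal polynomials [12], [7].

### 4.1 The number of particles as a function of the dimension

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $n,d\ge1$ and $\Delta,\rho>0$, and put*

$$\bar J=T^2\Phi_\Delta(d/T),\qquad\Lambda=\log(n+d)+|\log\Delta|+|\log\rho|.$$

*Then, in the model (4), (6),*

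$$|J-\bar J|\le Cd\Lambda. \tag{9}$$

*Moreover:*

1. *$\log I(f,h)\ge\bar J-Cd\Lambda$ for all data, and $\log I(f,h)\le\bar J+Cd\Lambda$ with probability at least $1-e^{-r}$.*
2. *If $\log N\ge\bar J+Cd\Lambda$, then $\mathbb E[\mathrm{err}_N(Y_{1:n})]\le e^{-r}$.*
3. *If $\log N\le\bar J-Cd\Lambda$, then $\mathrm{err}_N(y)\ge2-e^{-r}$ for all $y$.*

*Proof.* The three items follow from (9) and Lemma 1 after enlarging $C$. We prove (9), and all implied constants are absolute.

Let $\mathcal D$ be the largest squared $d\times d$ minor of the matrix obtained by stacking $I_d$ on $H$. The Cauchy–Binet formula gives

$$\min(1,\rho)^d\,\mathcal D\le e^{2J}\le(n+d)^d\max(1,\rho)^d\,\mathcal D.$$

Thus $2J=\log\mathcal D+O(d\Lambda)$.

The rows of $H$ are the vectors $v(t_k)$, where $v(z)=(z^j/j!)_{0\le j<d}$. We now exchange the rows $\mathbf e_j$ of $I_d$ for rows of the form $e^{-|z|}v(z)$ with $z\in\mathbb C$. Such a row is a combination of the $\mathbf e_j$ whose coefficients have total modulus at most $1$. Conversely, $\mathbf e_0=v(0)$ and, for $1\le j<d$,

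$$\mathbf e_j=\frac{j!\,e^j}{j^j}\int_0^{2\pi}e^{-ij\theta}\,e^{-j}v(je^{i\theta})\,\frac{d\theta}{2\pi},\qquad\frac{j!\,e^j}{j^j}\le e\sqrt d.$$

A *configuration* is a list $z_1,\dots,z_d$ made of some distinct sampling times and some *free* points of $\mathbb C$. Its energy is

$$\mathcal H=\sum_{i\ne j}\log\frac1{|z_i-z_j|}+2\sum_{z_i\text{ free}}|z_i|.$$

Attach the row $v(z_i)$ to each sampling time and the row $e^{-|z_i|}v(z_i)$ to each free point. By Vandermonde's formula, the resulting determinant has squared modulus $e^{-\mathcal H}/\prod_{j<d}j!^2$. Let $\mathcal H_s$ be the infimum of $\mathcal H$ when the free points have modulus at most $s$. Multilinearity of the determinant yields

$$e^{-\mathcal H_\infty}\le\mathcal D\prod_{j<d}j!^2\le(e^2d)^d\,e^{-\mathcal H_{d-1}}. \tag{10}$$

Let $M$ be the infimum of $\mathcal E(\mu,\nu)$ over pairs of total mass $d$, with $\mu$ carried by $|z|\le d$ and $\nu$ carried by $[0,T]$ with density at most $1/\Delta$. Appendix A shows that

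$$M\le\mathcal H_{d-1}+O(d\Lambda),\qquad\mathcal H_\infty\le M+O(d\Lambda). \tag{11}$$

By Stirling's formula, $2\sum_{j<d}\log j!=-\mathcal E_0(d)+O(d\Lambda)$. Therefore $2J=\mathcal E_0(d)-M+O(d\Lambda)$.

The pairs defining $M$ are obtained from the admissible pairs for $\kappa=d/T$ by multiplying lengths and masses by $T$. This changes $\mathcal E$ into $T^2\mathcal E-d^2\log T$. Since $\mathcal E_0(d)=T^2\mathcal E_0(\kappa)-d^2\log T$, we get $\mathcal E_0(d)-M=2\bar J$. $\square$

### 4.2 Evaluation of the rate

Consider the compact star-shaped set

$$K_\Delta=\{|\omega|\le1\}\cup\{e^{\Delta\zeta}:|\zeta|\le1\}.$$

Let $g$ be its Green function. It vanishes on $K_\Delta$, is harmonic outside, and satisfies $g(\omega)=\log|\omega|-\log\mathrm{cap}(K_\Delta)+o(1)$ at infinity, where $\mathrm{cap}$ is the logarithmic capacity. Define

$$\kappa_*(\Delta)=e^\Delta g'(e^\Delta),$$

where $g'$ is the right derivative along the real axis.

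**Proposition 2.** *For every $\Delta>0$, the function $\Phi_\Delta$ is nonnegative and nondecreasing, and $1<\kappa_*(\Delta)<2$. Moreover,*

$$\Phi_\Delta(\kappa)\le\frac{\log\mathrm{cap}(K_\Delta)}{2\Delta^2}, \tag{12}$$

*with equality if and only if $\kappa\ge\kappa_*(\Delta)$.*

For $0<\kappa<2$, let $q\in(0,1)$ be the solution of $q+q^3=\kappa$, and set

$$\Phi_0(\kappa)=\frac{\kappa^2}2\log\frac{(1+q^2)^2}{4q}+\frac{3q^2+q^4-3q^6}4. \tag{13}$$

Extend this function continuously by $\Phi_0(\kappa)=1/4$ for $\kappa\ge2$.

**Proposition 3.** *Let $\bar\kappa=\min(\kappa,2)$. If $\Delta\bar\kappa\le1/2$, then, with an absolute constant $C$,*

$$0\le\Phi_0(\kappa)-\Phi_\Delta(\kappa)\le C\Delta^2\bar\kappa^4. \tag{14}$$

Both propositions are proved by constructing minimizers. Appendix B gives the optimality criterion, and Appendices C and D give the constructions.

**Corollary 1.** *Fix $\Delta$ and $\rho$, and let the implied constants depend on them.*

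1. *Uniformly for $2\le d\le n$, the quantity $J$ lies between two positive multiples of $d^2\log(en/d)$, and*

$$J=\frac{d^2}2\left(\log\frac{n\Delta}{4d}+\frac32\right)+O\left(\frac{d^4}{n^2}+d\log n\right). \tag{15}$$

2. *Uniformly for $n\ge2$ and $d\ge\kappa_*(\Delta)\,n\Delta$,*

$$J=\frac{n^2}2\log\mathrm{cap}(K_\Delta)+O(n\log n). \tag{16}$$

*The constant $\kappa_*(\Delta)$ cannot be replaced by a smaller one.*

*Proof.* By (13) and (14), as $\kappa\to0$,

$$\Phi_\Delta(\kappa)=\frac{\kappa^2}2\left(\log\frac1{4\kappa}+\frac32\right)+O(\kappa^4).$$

With (9), this gives (15) when $d/n$ is below a small constant $\gamma$. It also shows that $\bar J$ is then of order $d^2\log(en/d)$. For $\gamma\le d/n\le1$, Proposition 2 shows that $\bar J$ is of order $n^2$, and (15) only asserts that $J=O(n^2)$.

Since $\log n\le(1+\log d)\log(en/d)$, the relative error in (9) is $O(\log d/d)$. This gives the upper bound on $J$ in item 1, and the lower bound for large $d$. For bounded $d$, the first column of $H$ gives $J\ge\frac12\log(1+\rho n)$.

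For $d\le d_1=\lceil e^2T\rceil$, item 2 and its sharpness follow from (9) and Proposition 2. For $j\ge d_1$, the entries of column $j$ of $H$ are at most $(eT/j)^j\le e^{-j}$. Adding columns does not decrease $J$. By Fischer's inequality, these columns increase it by at most $\frac12\rho n\sum_{j\ge d_1}e^{-2j}=O(1)$. $\square$

### 4.3 Discussion

Fix $\Delta$ and $\rho$, and let $d\to\infty$ with $d\le n$. By Corollary 1 and Lemma 1, $e^{cd}$ particles are insufficient for every constant $c$: the error tends to its largest possible value. The argument of [5] keeps only the trace in the expansion of the determinant (5), which accounts for the missing factor $d$ in the exponent.

The lower bounds on the error also hold for the sequential filter with resampling. The dynamics is deterministic and invertible, so resampling only changes the weights carried by the $N$ initial draws, and item 3 of Lemma 1 applies.

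Beyond the critical dimension $\kappa_*(\Delta)T$, further derivatives in the state cost nothing at leading order. This saturation occurs within the range $d\le n$ of [5] when $\Delta\le1/2$, and outside it when $\Delta\ge1$.

Proposition 1 also allows $\Delta$ to vary. If $\rho$ is fixed, $\Delta\to0$, $T/\log n\to\infty$ and $d/T\to\kappa\in(0,\infty)$, then (9) and (14) give $J/T^2\to\Phi_0(\kappa)$.

The limiting cases have classical counterparts, which our proofs do not use:

- The main term of (15) is the one suggested by Hilbert's determinant when $I_d$ is dropped from (5).
- For $d=\infty$, $I_n+\rho HH^T$ is a moment matrix, so the capacity in (16) agrees with the general theory of orthogonal polynomials [18]. Proposition 2 locates the finite dimension at which this value is reached.
- For continuous observation, the principal minors of the Gramian are Cauchy determinants that resemble Plancherel weights. Formula (13) is therefore a close relative of the constrained problem solved by Logan and Shepp [10].

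### 4.4 Numerical values

Table 1 is evaluated from (13). No simulation is involved.

| $q$ | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|
| $\kappa=d/T$ | 0.266 | 0.625 | 1.172 | 2 |
| $\Phi_0(\kappa)$ | 0.052 | 0.143 | 0.226 | 0.250 |

Table 1: The rate in the limit $\Delta\to0$.

The capacity is explicit for $\Delta=\pi$. The modular function $\lambda$ has period $2$, omits $0$ and $1$, and satisfies $|\lambda|=|1-\lambda|$ on the unit semicircle. Also $\lambda(i\zeta)\sim16e^{-\pi\zeta}$ as $\mathrm{Re}\,\zeta\to\infty$. Hence $g(e^{\pi\zeta})=\log|1/\lambda(i\zeta)-1|$ for $\mathrm{Re}\,\zeta>0$, $|\zeta|>1$, $|\mathrm{Im}\,\zeta|\le1$, and $\mathrm{cap}(K_\pi)=16$. For fixed $\rho$ and $d\ge2\pi n$, the required number of particles is then $4^{n^2+O(n\log n)}$.

## 5 Conclusion

For the tracking model of [5], we have replaced a lower bound on an error bound by matching estimates of the required number of particles, with the exact leading term in the exponent. For fixed period and variances, this term is of order $d^2\log(en/d)$ when $d\le n$, and it saturates at the dimension $\kappa_*(\Delta)\,n\Delta$.

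For $\Delta>0$ and $\kappa<\kappa_*(\Delta)$, the rate is characterized by (8), but we give no closed form. The results rely on deterministic dynamics and on sampling from an isotropic prior. They do not cover proposals that use the data or filters that move the particles.

## Appendix A

We prove (11). Let $I_k=[t_k-\Delta,t_k]$. The average of $\log(1/|z-z'|)$ over $z$ on the unit circle centered at $z_0$ is $-\log\max(1,|z_0-z'|)$. Spreading a charge over such a circle therefore never increases its potential.

**From points to measures.** Take a configuration whose free points have modulus at most $d-1$. Replace each free point by the uniform law on the unit circle around it, and each selected time $t_k$ by the uniform law on $I_k$. This gives a pair $(\mu,\nu)$ allowed in the definition of $M$.

The self-energies of the pieces are $0$ or $\frac32-\log\Delta$. The linear term increases by at most $2d$, and the circles increase no mutual energy. For $t\in I_k$ and $s\in I_l$ we have

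$$|z-t_k|\le|z-t|+\Delta,\qquad|t_l-t_k|\le|s-t|+\Delta.$$

The intervals thus increase the sum of the mutual energies by at most

$$2d\,\sup_z\frac1\Delta\int_0^T\log\left(1+\frac\Delta{|z-t|}\right)dt\le4d\int_0^n\log\left(1+\frac1s\right)ds=O(d\Lambda).$$

This proves the first inequality.

**From measures to points.** Take a pair $(\mu,\nu)$ allowed in the definition of $M$. Let $|\mu|$ be the mass of $\mu$, and let $\tilde\mu$ be the convolution of $\mu$ with the uniform law on the unit circle. We form a list of candidate points $z_i$ with weights $\alpha_i\in[0,1]$ of sum $d$:

- each time $t_k$, with weight $\nu(I_k)$;
- if $\mu\ne0$, $d$ free points drawn independently from $\tilde\mu/|\mu|$, each with weight $|\mu|/d$.

With $L=2(d+1+T)$, the kernel $G(z,z')=\log(L/|z-z'|)$ is nonnegative on all the supports involved. Put

$$\Psi(\alpha)=\sum_{i\ne j}\alpha_i\alpha_jG(z_i,z_j)+2\sum_{z_i\text{ free}}\alpha_i|z_i|.$$

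In expectation, the pairs of free points contribute at most $\iint G\,d\tilde\mu\,d\tilde\mu\le\iint G\,d\mu\,d\mu$. The linear term contributes at most $2\int|z|\,d\mu+2d$.

For $k\ne l$, $t\in I_k$ and $s\in I_l$, we have $G(t_k,t_l)\le G(t,s)+\log(1+1/|k-l|)$. The pairs of times therefore contribute at most $\iint G\,d\nu\,d\nu+2d\log n$.

For the mixed pairs, the average of $G(t_k,\cdot)$ over the unit circle around $z$ is

$$\log\frac L{\max(1,|z-t_k|)}\le G(t,z)+\log\left(1+\frac\Delta{\max(1,|z-t_k|)}\right),\qquad t\in I_k.$$

On each side of $\mathrm{Re}\,z$, the $(i+1)$th nearest time is at distance at least $i\Delta$ from $z$. The last term thus sums over $k$ to at most $2\log(1+\Delta)+2\log n$. Altogether, some realization of the free points satisfies

$$\Psi(\alpha)\le\mathcal E(\mu,\nu)+d^2\log L+O(d\Lambda).$$

We now apply the pipage rounding of [2]. The weights have an integer sum, so if one of them is fractional then two are, say $\alpha_i$ and $\alpha_j$. Along the line $(\alpha_i+s,\alpha_j-s)$, the function $\Psi$ is quadratic in $s$ with leading coefficient $-2G(z_i,z_j)\le0$. We can therefore move along this line, without increasing $\Psi$, until one of the two weights is $0$ or $1$.

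After finitely many steps, exactly $d$ weights equal $1$ and the others vanish. They define a configuration with $\Psi=\mathcal H+d(d-1)\log L$. Since $\log L=O(\Lambda)$, the second inequality follows.

## Appendix B

We use two standard facts of potential theory.

**(F1)** If $\sigma$ is a difference of compactly supported positive measures of finite energy and equal mass, then $W(\sigma)\ge0$ [14, Lemma I.1.8]. In particular, $W$ obeys the Cauchy–Schwarz inequality on such differences.

**(F2)** Let $u$ be continuous on $\mathbb C$, subharmonic off a finite set, harmonic near infinity, and equal to $\kappa\log|z|+c+o(1)$ there. Then $\lambda=\nabla^2u/2\pi$ is a positive measure of mass $\kappa$ without atoms, and $u=c+\int\log|\cdot-z'|\,d\lambda(z')$. This follows from the removable singularity and Riesz decomposition theorems [13, Chapter 3].

The next lemma allows $\Delta=0$, meaning that the density of $\nu$ is unconstrained.

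**Lemma 2.** *Let $(\mu,\nu)$ be admissible, and suppose that $u=c+\int\log|\cdot-z'|\,d(\mu+\nu)(z')$ is continuous and satisfies:*

- *$u\le|z|$ on $\mathbb C$, with equality $\mu$-almost everywhere;*
- *$u\ge0$ on $[0,1]$, and $\nu$ has density $1/\Delta$ on the part of $[0,1]$ where $u>0$ (if $\Delta=0$, we require $u=0$ on $[0,1]$).*

*Then $(\mu,\nu)$ minimizes $\mathcal E$, and*

$$\mathcal E(\mu,\nu)=c\kappa+\int|z|\,d\mu-\int u\,d\nu. \tag{17}$$

*Proof.* Formula (17) follows from $W(\mu+\nu)=\int(c-u)\,d(\mu+\nu)$. For any admissible $(\mu',\nu')$, expanding the quadratic form gives

$$\mathcal E(\mu',\nu')-\mathcal E(\mu,\nu)=W(\mu'+\nu'-\mu-\nu)+2\int(|z|-u)\,d\mu'+2\int u\,d(\nu-\nu'). \tag{18}$$

The three terms are nonnegative. $\square$

Let $\mu_0$ be the measure with density $1/(2\pi|z|)$ on $\mathbb C$. It is the integral over $s>0$ of the uniform laws on the circles $|z|=s$. Its restriction to $|z|\le\kappa$ is $\nabla^2u_\kappa/2\pi$, where

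$$u_\kappa(z)=|z|\quad(|z|\le\kappa),\qquad u_\kappa(z)=\kappa+\kappa\log(|z|/\kappa)\quad(|z|>\kappa).$$

Together with $\nu=0$, this restriction has energy $\kappa(\kappa-\kappa\log\kappa)+\kappa^2/2=\mathcal E_0(\kappa)$. Hence $\Phi_\Delta\ge0$.

Let $\kappa<\kappa'$, and let $\eta$ be the restriction of $\mu_0$ to $\kappa<|z|<\kappa'$. The uniform law on $|z|=s$ has potential at most $-\log s$. So, for every pair $(\mu,\nu)$ admissible for $\kappa$,

$$\mathcal E(\mu+\eta,\nu)-\mathcal E(\mu,\nu)\le\int_\kappa^{\kappa'}(2s-2s\log s)\,ds=\mathcal E_0(\kappa')-\mathcal E_0(\kappa). \tag{19}$$

Hence $\Phi_\Delta$ is nondecreasing.

## Appendix C

We prove the rest of Proposition 2. We take the gradient of $u$ as the independent variable, as in the hodograph method for free boundary problems [11].

**Step 1: a conformal map.** Let $b=\pi/\Delta$ and

$$D=\{\zeta:\mathrm{Re}\,\zeta>0,\ |\mathrm{Im}\,\zeta|<b,\ |\zeta|>1\}.$$

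Let $D^-$ be the lower half of $D$, and put $\theta_0=\arcsin\min(1,b)$ and $\zeta_0=e^{-i\theta_0}$. Starting from $\zeta_0$, the positively oriented boundary of $D^-$ consists of:

- the vertical side $[-i,-ib]$, present only if $b>1$;
- a horizontal side on $\mathrm{Im}\,\zeta=-b$;
- the real half-line from $+\infty$ to $1$;
- the circular arc from $1$ to $\zeta_0$.

Let $\tau$ be the bounded harmonic function on $D$ equal to $-\arg\zeta$ on the circular part of $\partial D$ and to $0$ on the straight parts. It is odd under conjugation, so it vanishes on $[1,\infty)$. The maximum principle gives

$$0<\tau<-\arg\zeta<\pi/2\quad\text{in }D^-. \tag{20}$$

By reflection, $\tau$ extends harmonically across $\partial D^-\setminus\{\zeta_0\}$, and near $+\infty$ it is a harmonic function of $e^{-\Delta\zeta}$. Let $z(\zeta)$ be the holomorphic function on $D$ with $\arg z=\tau$ and $z(+\infty)=1$. Then $z-1=O(e^{-\Delta\mathrm{Re}\,\zeta})$.

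On the straight sides of $D^-$, $\mathrm{Im}\log z$ attains its minimum $0$. By Hopf's lemma and the Cauchy–Riemann equations, $z$ is positive and strictly increasing along them. In particular $x_*:=z(1)>1$. On the arc, $\mathrm{Im}\log(\zeta z)$ attains its maximum $0$. So $|z|$ strictly decreases along the arc, while $\arg z$ increases from $0$ to $\theta_0$.

Thus $z$ has finite limits along the two sides that meet at $\zeta_0$, and they lie on different rays from the origin. Lindelöf's theorem, applied to the bounded function $1/(1+z)$, shows that these limits coincide and that $z$ is continuous at $\zeta_0$. Hence $z(\zeta_0)=0$.

Consequently $z$ maps $\partial D^-$ bijectively onto a Jordan curve, made of $[0,x_*]$ and a rectifiable arc $\Gamma$ from $x_*$ to $0$. By the argument principle, it maps $D^-$ conformally onto the interior $\Omega^+$ of this curve. Let $\Omega$ be the union of $\Omega^+$, its mirror image and $(0,x_*)$. It lies in the disc $|z|<x_*$.

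**Step 2: identification of the constants.** Let $\psi(\zeta)=\int_1^\zeta z(s)\,ds$. Then $\psi(\zeta)=\zeta-\ell+o(1)$ at $+\infty$, with $\ell$ real. The form $z\,d\zeta$ is imaginary along the arc and the vertical sides, so $\mathrm{Re}\,\psi=0$ there. Moreover, $\mathrm{Re}\,\psi$ is even under conjugation and has zero normal derivative on the horizontal sides.

The map $e^{\Delta\zeta}$ sends $D$ onto the complement of $K_\Delta$, cut along the negative axis. The preceding properties therefore give $g(e^{\Delta\zeta})=\Delta\,\mathrm{Re}\,\psi(\zeta)$, whence

$$x_*=\kappa_*(\Delta),\qquad\Delta\ell=\log\mathrm{cap}(K_\Delta)>0.$$

The function $g(e^{\Delta\zeta})/\Delta-\mathrm{Re}(\zeta-1/\zeta)$ is subharmonic on $\{\mathrm{Re}\,\zeta>0,|\zeta|>1\}$ and vanishes on the boundary. It is bounded above, because $g(\omega)\le\log|\omega|$ for $|\omega|\ge1$. It is therefore nonpositive. It is harmonic in $D$ and tends to $-\ell$ at $+\infty$, so Hopf's lemma at $\zeta=1$ gives $\kappa_*<2$.

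**Step 3: the minimizer for $\kappa\ge\kappa_*$.** Define $u$ on the closure of $\Omega^+$ by

$$u(z(\zeta))=\mathrm{Re}\,(\zeta z(\zeta)-\psi(\zeta)).$$

Extend it to $\Omega$ by symmetry, and set $u=u_\kappa$ outside $\Omega$. Then $u(0)=0$, $u(1)=\ell$, and in $\Omega^+$

$$\partial_xu=\mathrm{Re}\,\zeta,\qquad\partial_yu=-\mathrm{Im}\,\zeta. \tag{21}$$

On $\Gamma$ we have $\zeta z=|z|$, so $u=|z|$ and $\nabla u=\nabla|z|$. On $(1,\kappa_*)$ we have $\partial_yu=0$. Hence $u$ is continuous, and $\nabla^2u$ puts no mass on these arcs.

By (F2), $u$ has the form required in Lemma 2, with $c=\kappa-\kappa\log\kappa$. The measure $\mu$ is the restriction of $\mu_0$ to $\{|z|\le\kappa\}\setminus\Omega$. The measure $\nu$ has density $-\mathrm{Im}\,\zeta/\pi\in(0,1/\Delta]$ on $(0,1)$.

By (21), $u=0$ on the image of the vertical side. On the image of the horizontal side, $u$ increases and $\nu$ has density $1/\Delta$. By (20), the angular derivative of $u$ in $\Omega^+$ is $-\mathrm{Im}(\zeta z)>0$. Rotating a point of $\Omega^+$ counterclockwise until it reaches $\Gamma$ thus shows that $u\le|z|$ there. Since $u_\kappa\le|z|$, Lemma 2 applies, and (17) gives

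$$2\Phi_\Delta(\kappa)=\frac{\mathrm{area}(\Omega)}{2\pi}+\frac1\Delta\int_0^1u(x)\,dx.$$

Cauchy's theorem gives $\oint_{\partial\Omega^+}z\zeta^2\,dz=0$, the singularity of $\zeta$ at $z=1$ being only logarithmic. We take imaginary parts. On $\Gamma$ we have $z\zeta^2=\bar z$, which contributes $\mathrm{area}(\Omega)$. On $(0,1)$ we have $\mathrm{Im}(x\zeta^2)=-2bxu'(x)$, and $(1,\kappa_*)$ contributes nothing. Thus $\mathrm{area}(\Omega)=2b\int_0^1xu'\,dx$, and

$$2\Phi_\Delta(\kappa)=\frac1\Delta\int_0^1(xu'+u)\,dx=\frac\ell\Delta.$$

This is equality in (12).

**Step 4: strict inequality for $\kappa<\kappa_*$.** Let $(\mu,\nu)$ be the minimizer just found for $\kappa_*$, and take $\eta$ as in (19) with $\kappa'=\kappa_*$. Choose a nonzero smooth function $\varphi\ge0$ with compact support in $\Omega^+\cap\{|z|>\kappa\}$.

For any pair $(\mu',\nu')$ admissible for $\kappa$, put $\sigma=\mu'+\eta+\nu'-\mu-\nu$. Since $\mu+\nu$ vanishes on $\Omega^+$,

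$$\int\varphi\,d\sigma\ge\int\varphi\,d\mu_0>0.$$

The function $\varphi$ is the potential of the measure $-\nabla^2\varphi/2\pi$, which has mass zero. By (F1), $W(\sigma)\ge c_1$ for some $c_1>0$ that does not depend on the pair. Now (18) and (19) give $2\Phi_\Delta(\kappa)\le2\Phi_\Delta(\kappa_*)-c_1$. $\square$

## Appendix D

We prove Proposition 3. Suppose first that $\kappa<2$. Let $a=q^2$, so that $\kappa=q(1+a)$, and let $\beta=1-a+1/a>1$.

**Step 1: the support of $\mu$.** Consider

$$R(s)=\frac{(s+1)(s-a)}{s(s-1/a)}=1+\frac{\beta s-a}{s(s-1/a)}.$$

The second preimage of $R(s)$ is $(as-1)/(\beta s-a)$. This real Möbius map has its pole in $(0,1)$. It therefore sends $\{|s|\ge1\}\cup\{\infty\}$ onto the disc with diameter $[-a/(1+2a),a]$, which lies inside the unit disc.

Hence $R$ is univalent near $\{|s|\ge1\}\cup\{\infty\}$, and maps this set onto the closed exterior of an analytic Jordan curve. Let $B$ be the closed interior of the curve. The intervals $(-\infty,-1)$ and $(1,1/a)$ are sent onto $(0,1)$ and $(-\infty,-2a)$ respectively.

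It follows that $z=R(w^2)$ maps $\{|w|>1,\mathrm{Re}\,w>0\}$ conformally onto the complement of $B\cup[0,1]$ in the sphere. The part $\mathrm{Im}\,w<0$ corresponds to $\mathrm{Im}\,z>0$.

**Step 2: the minimizer for $\Delta=0$.** Set $u=|z|$ on $B$, and elsewhere

$$u=\mathrm{Re}\,\frac{2a}w+\kappa\log\left|\frac{(w+1/q)(w-q)}{(w-1/q)(w+q)}\right|.$$

Differentiation gives (21) with

$$\zeta=w\,\frac{aw^2-1}{w^2-a},\qquad\zeta z=a\left(w+\frac1w\right).$$

For $|w|=1$ we have $|\zeta|=1$ and $u=2a\,\mathrm{Re}\,w=\zeta z=|z|$. Thus $u$ is $C^1$ across $\partial B\setminus\{0\}$, and $B$ lies in the disc of radius $2a\le\kappa$. For imaginary $w$ we get $u=0$, so $u$ vanishes on $[0,1]$. Letting $w\to1/q$ gives

$$u=\kappa\log|z|+c+o(1),\qquad c=2q^3+\kappa\log\frac4{(1+a)^3}.$$

Therefore $\nabla^2u/2\pi=\mu+\nu$, where $\mu$ is the restriction of $\mu_0$ to $B$. At the point $x=R(-t)$, $t>1$, the measure $\nu$ has the positive density $\sqrt t\,(at+1)/(\pi(t+a))=|\zeta|/\pi$. So (F2) applies. We also have

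$$|\zeta|^2x(1-x)=\frac{a^2(t-1)(\beta t+a)}{t(t+a)}\le a^2\beta\le\kappa^2,$$

that is,

$$\frac{d\nu}{dx}\le\frac\kappa{\pi\sqrt{x(1-x)}}. \tag{22}$$

It remains to check that $u\le|z|$. On $(-\infty,-2a)$ we have $1<w<1/q$ and $|\zeta|<1$, so the inequality follows from $u(-2a)=2a$. In the upper half-plane outside $B$, the angular derivative of $u$ is $-\mathrm{Im}(\zeta z)>0$. Rotating counterclockwise until one meets $B$ or the negative axis proves the inequality there. Symmetry and continuity extend it to $\mathbb C$.

Lemma 2 now applies with $\Delta=0$. On $|s|=1$ we have $|R(s)|^2=a^2(s+1)^2/s$, and the residue theorem gives

$$\mathrm{area}(B)=\frac1{2i}\oint_{|s|=1}\frac{a^2(s+1)^2}s\,\frac{R'(s)}{R(s)}\,ds=\pi a^2(1+2a).$$

By (17), $\mathcal E(\mu,\nu)=c\kappa+a^2(1+2a)/2$. Substituting $c$ and $\kappa$ gives

$$\tfrac12\left(\mathcal E_0(\kappa)-\mathcal E(\mu,\nu)\right)=\frac{\kappa^2}2\log\frac{(1+a)^2}{4q}+\frac{3a+a^2-3a^3}4=\Phi_0(\kappa).$$

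A density constraint can only increase the infimum of $\mathcal E$, so $\Phi_\Delta(\kappa)\le\Phi_0(\kappa)$.

**Step 3: restoring the constraint.** Let $\delta=(\kappa\Delta)^2\le1/4$. Define $\nu'$ by replacing the density of $\nu$ by its average on each of the intervals $[0,\delta]$ and $[1-\delta,1]$. By (22), the density of $\nu'$ is at most $\kappa/\sqrt\delta=1/\Delta$. Hence $(\mu,\nu')$ is admissible.

Write $\nu'-\nu=\sigma_0+\sigma_1$, with one term on each interval. The measure $\sigma_0$ has mass zero and a density bounded in modulus by $\kappa/\sqrt x$. Therefore

$$W(\sigma_0)=\iint\log\frac\delta{|x-x'|}\,d\sigma_0\,d\sigma_0\le\kappa^2\delta\int_0^1\!\!\int_0^1\log\frac1{|s-t|}\,\frac{ds\,dt}{\sqrt{st}}=O(\kappa^2\delta).$$

The same bound holds for $\sigma_1$. By (18) and (F1),

$$\mathcal E(\mu,\nu')-\mathcal E(\mu,\nu)=W(\sigma_0+\sigma_1)\le2W(\sigma_0)+2W(\sigma_1)=O(\Delta^2\kappa^4).$$

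This proves (14) for $\kappa<2$. For $\kappa\ge2$, Proposition 2 gives $\Phi_\Delta(\kappa)=\Phi_\Delta(\kappa')$ whenever $\kappa_*\le\kappa'<2$, and we let $\kappa'\to2$. $\square$
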